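# Sample size thresholds for relational data matrices with undefined entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix normal likelihood of a complete $m\times m$ data matrix is bounded, so a single observation suffices for a likelihood ratio test of row and column dependence. Relational matrices, however, usually have cells that are undefined in every replicate. We ask how many replicates are then needed for the likelihood of the observed entries to be bounded. With an undefined diagonal and $m\ge 6$, the answer is exactly $m-1$. If the observed cells form a random pattern of density $\delta$, it is asymptotic to $\{\delta-(2\sqrt\delta-1)_+^2\}m^2$. For $\delta<1/4$ it equals the number of observed cells, so the Kronecker structure saves no replicates at all over an unstructured covariance. Finally, no pattern requires more than $m^2/3+m+3$ replicates, and the constant $1/3$ is sharp.

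KEY WORDS: Networks; Matrix normal; Missing data; Maximum likelihood threshold

## 1 Introduction

Measurements of a directed relation among $m$ objects are naturally recorded in an $m\times m$ matrix $Y$, often once per time period. Some cells of this matrix have no meaning. A country does not export to itself, and in a transportation network a flow is recorded only between linked locations. Such cells are absent from every replicate.

Dependence among the objects can be described by the matrix normal model, in which $\mathrm{vec}(Y)\sim N(0,\Sigma_{\rm c}\otimes\Sigma_{\rm r})$. Volfovsky and Hoff (2013) showed that one complete square matrix gives a bounded likelihood, and used this to test whether $\Sigma_{\rm r}$ and $\Sigma_{\rm c}$ are diagonal. They handled an undefined diagonal by filling it with zeros. In this article we ask what happens if one uses the likelihood of the entries that were actually observed.

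For complete data the required sample size is known. After work by Roś et al. (2016), Soloveychik and Trushin (2016), Drton et al. (2021) and Améndola et al. (2021), it was determined for all matrix shapes by Derksen and Makam (2021). These results rest on invariance under $Y\mapsto AYB^t$, which is lost when cells are deleted. The literature on incomplete matrices has concentrated on imputation and computation (Allen and Tibshirani, 2010; Glanz and Carvalho, 2018; Lu et al., 2026). Thresholds indexed by a graph have been studied for Gaussian graphical models (Uhler, 2012; Gross and Sullivant, 2018; Bernstein et al., 2024), but there the graph places linear constraints on the precision matrix and the problem is convex. We know of no earlier determination of the threshold for the patterns considered here.

The next section gives criteria for boundedness and shows that deleting the diagonal raises the threshold from $1$ to $m-1$. Section 3 finds the threshold of a random pattern and the largest threshold of any pattern, both of order $m^2$. Section 4 describes the consequences for testing, and Section 5 discusses what remains open.

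## 2 Likelihood of the observed entries

Let $G\subset\{1,\dots,m\}^2$ be the set of observed cells, $N=|G|$, and $M$ the complement of $G$. Write $G_j$ and $M_j$ for the observed and undefined rows of column $j$, and $\mathbb R^G$ for the matrices supported on $G$, with the trace inner product. The data are independent replicates $Y_1,\dots,Y_p\in\mathbb R^G$. Their covariance $Q$ is the principal submatrix of $\Sigma_{\rm c}\otimes\Sigma_{\rm r}$ indexed by $G$. We view $Q$ and the scatter matrix $S$ as quadratic forms on $\mathbb R^G$:
$$Q(W)=\mathrm{tr}(W^t\Sigma_{\rm r}W\Sigma_{\rm c}),\qquad S(W)=\sum_{k=1}^p\langle Y_k,W\rangle^2 .$$
Up to a constant, minus twice the log likelihood is $l=\mathrm{tr}(Q^{-1}S)+p\log|Q|$.

The *threshold* $\tau(G)$ is the least $p$ for which the likelihood is almost surely bounded over positive definite $\Sigma_{\rm r},\Sigma_{\rm c}$. The data have a positive density, so $\tau(G)$ does not depend on the true parameters.

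### 2.1 Boundedness criteria

**Lemma 1.** *(a) The likelihood is unbounded if and only if there is a sequence of parameters with $Q\succeq S$ and $|Q|\to0$. (b) This is the case if some positive semidefinite $\Sigma_{\rm r},\Sigma_{\rm c}$ give a singular $Q$ whose kernel is orthogonal to the data.*

*Proof.* If $Q\succeq S$ then $l\le N+p\log|Q|$. Conversely, put $x=\mathrm{tr}(Q^{-1}S)$. Then $(1+x)Q\succeq S$, and $p\log|(1+x)Q|=l-x+pN\log(1+x)$ exceeds $l$ by at most a constant. In (b) we have $Q\succeq cS$ for some $c>0$. Use $(\Sigma_{\rm r}+\varepsilon I)/c$ and $\Sigma_{\rm c}+\varepsilon I$ with $\varepsilon\to0$. ∎

It follows that $\tau(G)\le N$ and that adding replicates preserves boundedness. Call a sequence as in (a) *degenerate*. We pass to subsequences without comment, so that eigenvectors and subspaces converge and nonnegative scalars converge in $[0,\infty]$. The eigenvalues of $Q$ are $q_1\le\dots\le q_N$, and $c$ denotes positive constants that do not vary along the sequence.

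If $Q(W)\to0$ along a degenerate sequence, then the limit of $W$ is orthogonal to the data. The next lemma restricts when this can happen. Here and below we use standard properties of semialgebraic sets (Bochnak et al., 1998).

**Lemma 2.** *(a) Let $\mathcal K$ be a semialgebraic family of $d$-dimensional subspaces of $\mathbb R^G$ with $\dim\mathcal K<pd$. Almost surely, no member of its closure is orthogonal to the data. (b) Almost surely, along every degenerate sequence at most $m(m+1)/p$ eigenvalues of $Q$ tend to zero.*

*Proof.* The closure has the same dimension as $\mathcal K$, so the exceptional data in (a) have dimension at most $\dim\mathcal K+p(N-d)<pN$. For (b), apply (a) to the spans of the first $d$ eigenvectors of those $Q$ with $q_d<q_{d+1}$, where $q_{N+1}=\infty$. This family is an image of part of the parameter space, which has dimension $m(m+1)$. ∎

### 2.2 Undefined diagonal

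**Theorem 1.** *Let $G$ consist of the off-diagonal cells and let $m\ge6$. The likelihood is almost surely unbounded if $p\le m-2$ and almost surely bounded if $p\ge m-1$.*

*Proof.* Let $p\le m-2$. Almost surely there is a unit vector $u$ that is orthogonal to the last column of every $Y_k$ and whose only zero coordinate is $u_m$. For $\Sigma_{\rm r}=I-uu^t$ and $\Sigma_{\rm c}=I$, the kernel of $Q$ is spanned by $ue_m^t$, and Lemma 1(b) applies.

Now let $p\ge m-1\ge5$ and suppose there is a degenerate sequence. Write $A=\Sigma_{\rm r}$ and $B=\Sigma_{\rm c}$, with eigenvalues $a_1\le\dots\le a_m$ and $b_1\le\dots\le b_m$. Let $A_{-j}$ omit row and column $j$. Jacobi's identity for complementary minors gives $|Q|=|A|^m|B|^m|A^{-1}\circ B^{-1}|$, where $\circ$ is the entrywise product. Oppenheim's inequality $|X\circ X'|\ge|X'|\prod_jX_{jj}$ for positive definite matrices, followed by Hadamard's inequality, yields
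$$|Q|\ \ge\ |B|^{m-1}\prod_j|A_{-j}|\ \ge\ (|A||B|)^{m-1}.\tag{1}$$
Hence $a_ib_{m+1-i}\to0$ for some $i$.

We next restrict which products can tend to zero. Let $\mathcal U_i$ and $\mathcal V_j$ be the spans of the first $i$ eigenvectors of $A$ and the first $j$ of $B$. Suppose $B\otimes A$ tends to zero on a subspace $L$ of dimension $m+d$. Then $\dim(L\cap\mathbb R^G)\ge d$, so by Lemma 2(a), $L$ cannot belong to a fixed semialgebraic family of dimension less than $5d$.

First take $L=\mathcal U_i\otimes\mathcal V_{m+1-i}$ with $2\le i\le m-1$. Here $d=(i-1)(m-i)\ge m-2$, and the family has dimension $2d+m-1<5d$. So the index found above is $1$ or $m$. After transposing if necessary, $a_1b_m\to0$.

Next take $L=\mathcal U_1\otimes\mathbb R^m+\mathcal U_i\otimes\mathcal V_{m-i}$. The value of $d$ is the same, and the family has dimension at most $2d+(m-1)+(m-i)<5d$. Therefore
$$a_ib_{m-i}\ge c\qquad(2\le i\le m-1).\tag{2}$$

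The restriction of $Q$ to column $j$ is $B_{jj}A_{-j}$, and the restriction of $S$ is almost surely positive definite. So the least eigenvalue of $A_{-j}$ is at least $c/b_m$. By interlacing and (2),
$$|A_{-j}|\ge c\,a_2\cdots a_{m-1}/b_m\ge c\,b_{m-1}/|B|\quad\text{for every }j.$$
Also $\sum_j|A_{-j}|\ge a_2\cdots a_m$, and $a_m\ge c/b_1$ by (2). Thus for at least one $j$,
$$|A_{-j}|\ge c\,b_{m-1}b_m/(b_1|B|)\ge c\,b_m/|B|.$$
Substituting in (1) gives $|Q|\ge c\,b_{m-1}^{m-1}b_m/|B|\ge c$, a contradiction. ∎

## 3 Threshold calculations for general patterns

The obstruction in Theorem 1 involves a single column, and such obstructions disappear once $p\ge m$. In this section we show that when more cells are undefined, the two covariance factors can degenerate together and fit far more replicates.

### 3.1 Random patterns

**Theorem 2.** *Fix $0<\delta<1$, and let $G$ contain each off-diagonal cell independently with probability $\delta$. As $m\to\infty$,*
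$$\tau(G)/m^2\ \to\ f(\delta)=\delta-(2\sqrt\delta-1)_+^2\quad\text{in probability.}$$
*If $\delta<1/4$ then, with probability tending to one over $G$, we have $\tau(G)=N$ and the likelihood is almost surely unbounded for every $p<N$.*

The proof is in the Appendix, but the form of $f$ can be explained informally. If both factors have rank about $\sqrt N$, then $Q$ can have a one-dimensional kernel. A matrix spanning this kernel has rank at most about $2(m-\sqrt N)$. This is no restriction when $N<m^2/4$, and otherwise it imposes about $(2\sqrt N-m)^2$ conditions. Each remaining degree of freedom can make the kernel orthogonal to one more replicate.

Table 1 shows that $f$ is not monotone. Near $\delta=1$ we have $f(\delta)\sim1-\delta$, so each undefined cell costs about one replicate.

| Density $\delta$ | 0.1 | 0.25 | 4/9 | 0.6 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|
| $f(\delta)$ | 0.100 | 0.250 | 0.333 | 0.298 | 0.178 | 0.095 | 0.010 |

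Table 1: Limiting value of $\tau(G)/m^2$ for a random pattern.

### 3.2 Worst-case pattern

The maximum of $f$ is $f(4/9)=1/3$. To leading order, no pattern is worse.

**Theorem 3.** *Every pattern satisfies $\tau(G)\le m^2/3+m+3$. Consequently $\max_G\tau(G)=(1/3+o(1))m^2$.*

The second statement follows from the first and Theorem 2. The first is proved in the Appendix, by differentiating a degenerate family of covariances with respect to the data.

## 4 Extensions and applications

**Likelihood ratio test.** When $\Sigma_{\rm r}$ and $\Sigma_{\rm c}$ are diagonal, so is $Q$, and the likelihood is almost surely bounded. The observed-data likelihood ratio statistic for this null hypothesis is therefore almost surely finite exactly when $p\ge\tau(G)$. It is unchanged by rescaling rows and columns, so in that range it can be calibrated by simulation as in Volfovsky and Hoff (2013).

**Means and heteroscedastic replicates.** Profiling out an unknown common mean matrix leaves a scatter matrix distributed as that of $p-1$ replicates. The threshold then becomes $\tau(G)+1$. Regression means and replicate-specific variances enlarge the model, so our lower bounds continue to hold for them.

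**International trade data.** The trade example of Volfovsky and Hoff has $m=26$, $p=13$ and an undefined diagonal. By Theorem 1, the observed-data likelihood for this design is almost surely unbounded, and at least 25 replicates would be needed. This does not affect their test, which is calibrated on zero-filled matrices. It shows that the observed-data likelihood ratio could not have been used in its place.

## 5 Discussion

A main attraction of the Kronecker model is that it needs very few replicates. We have shown that this depends on the matrices being complete. An undefined diagonal raises the threshold from $1$ to $m-1$, and deleting any fixed fraction of cells at random raises it to order $m^2$. When the likelihood is unbounded, an EM algorithm has no global maximum to find, which gives a reason to use penalties or priors.

Our results concern boundedness and do not say when the supremum is attained. For $\delta\ge1/4$, Theorem 2 shows unboundedness below the threshold with positive probability, and we have not determined that probability. Theorem 1 also leaves out small $m$. Some restriction is needed there, since for $m=2$ the matrix $Q$ is arbitrary and $\tau=2$.

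## Appendix A: Proofs

"With high probability" refers to the random pattern as $m\to\infty$.

### A.1 Upper bound in Theorem 2

By Hoeffding's inequality and a union bound, with high probability
$$\big|\,|G\cap(I\times J)|-\delta|I||J|\,\big|\le2m^{3/2}\quad\text{for all }I,J.\tag{3}$$

**Lemma 3.** *Fix $0<\varepsilon<1$. If (3) holds, $m$ is large and $h\le\delta m$, then the matrices in $\mathbb R^G$ of rank at most $m-h$ form a set of dimension at most $N-h^2+4\varepsilon m^2$.*

*Proof.* The columns of such a matrix lie in a subspace $C$ of codimension $h$. Put $C_j=C\cap\mathbb R^{G_j}$ and $\rho_j=|G_j|-\dim C_j$, and let $\rho$ be the $\lceil\varepsilon m\rceil$-th smallest $\rho_j$. For given $C$, the matrices form a space of dimension
$$N-\textstyle\sum_j\rho_j\le N-m\rho+\varepsilon m^2.\tag{4}$$

Start with $J=\{j:\rho_j\le\rho\}$ and write $F=\sum_{j\in J}C_j$. As long as possible, replace $J$ by a subset of size at least $\varepsilon|J|$ that lowers $\dim F$ by more than $\varepsilon m$. The process stops with $|J|\ge\varepsilon^{1+1/\varepsilon}m$. Let $h'\ge h$ be the codimension of the final $F$. Partition the subspaces $C$ into finitely many semialgebraic pieces on which $J$, $h'$ and all the $\rho_j$ are constant, and fix one piece.

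For $j\in J$ we have $F\cap\mathbb R^{G_j}=C_j$, so $D_j=F^\perp\cap\mathbb R^{M_j}$ has dimension $h'-\rho_j\ge h'-\rho$. A tangent vector at a smooth point of the family of subspaces $F$ is a bilinear form $(z,w)\mapsto\langle z,\dot w\rangle$ on $F^\perp\times F$. It vanishes on each $D_j\times C_j$, because $C_j$ has constant dimension and stays inside $\mathbb R^{G_j}$.

To count these conditions, let $L_j\subset M_j$ be the set of positions of first nonzero coordinates of vectors in $D_j$. Then $|L_j|=\dim D_j$. Let $I$ be the set of positions lying in at least $\varepsilon|J|$ of the $L_j$. All of them are leading positions of $F^\perp$, so $|I|\le h'$. Since $\sum_{j\in J}|L_j|\le|M\cap(I\times J)|+\varepsilon m|J|$, inequality (3) gives
$$h'-(1-\delta)|I|\le\rho+2\varepsilon m.\tag{5}$$

For each $i\in I$, consider the matrices in $\sum_{j\in J}D_j\otimes C_j$ that vanish above row $i$. Their $i$-th rows include $\sum_{j:\,i\in L_j}C_j$, which has dimension at least $m-h'-\varepsilon m$ by the choice of $J$. Hence there are at least $|I|(m-h'-\varepsilon m)$ independent conditions, and the family of $F$ has dimension at most $(h'-|I|)(m-h')+\varepsilon m^2$. Choosing $C\supset F$ adds at most $h(h'-h)$. Now
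$$m\{h'-(1-\delta)|I|\}-(h'-|I|)(m-h')-hh'=|I|(\delta m-h)+(h'-|I|)(h'-h)\ge0 .$$
By (5), the piece has dimension at most $m\rho-h^2+3\varepsilon m^2$. Adding (4) completes the proof. ∎

Since $\tau(G)\le N$, we need only consider $\delta>1/4$. Assume (3), fix a small $\varepsilon>0$, and put $h=\lfloor(2\sqrt\delta-1-\varepsilon)m\rfloor\le\delta m$. Let $p>N-h^2+4\varepsilon m^2$ and suppose there is a degenerate sequence. By Lemma 2(b), exactly $d$ eigenvalues of $Q$ tend to zero, where $1\le d\le1/\varepsilon$. Let $W$ be a unit eigenvector for $q_1$. We show that its limit has rank at most $m-h$. By Lemmas 2(a) and 3, this almost surely cannot happen.

This time order the eigenvalues $a_i$ of $\Sigma_{\rm r}$ and $b_j$ of $\Sigma_{\rm c}$ decreasingly. Let $U$ and $V$ contain the leading $\ell=\lceil m^{4/5}\rceil$ eigenvectors of each. Their limits have invertible $\ell\times\ell$ submatrices, on row sets $I$ and $J$ say. By (3), $I\times J$ contains at least $d$ cells of $G$. Since $Q(Z)\ge a_\ell b_\ell\|U^tZV\|^2$, we obtain $q_{N-d+1}\ge c\,a_\ell b_\ell$. Thus $|Q|\ge c(q_1a_\ell b_\ell)^d$, and $q_1a_\ell b_\ell\to0$.

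Let $r$ count the $i$ with $a_ib_\ell\not\to0$, and let $s$ count the $j$ with $a_\ell b_j\not\to0$. At most $rs+2\ell m$ products $a_ib_j$ stay away from zero, so interlacing gives $rs\ge N-d-2\ell m$. Moreover $a_rb_s\ge c/(a_\ell b_\ell)$, so $q_1/(a_rb_s)\to0$. In the two eigenbases, the leading $r\times s$ block of $W$ therefore tends to zero. For large $m$, the limit of $W$ has rank at most $2m-r-s\le2m-2\sqrt{rs}\le m-h$. Letting $\varepsilon\to0$ proves the upper bound. ∎

### A.2 Lower bound in Theorem 2

For matrices $P$ and $R$ of full column rank, define
$$K_G(P,R)=\{Z\in\mathbb R^G: Z=P\tilde F^t+\tilde ER^t\text{ for some }\tilde E,\tilde F\}.$$
This is the kernel of $Q$ when $\Sigma_{\rm r}$ and $\Sigma_{\rm c}$ project orthogonally to the columns of $P$ and $R$. An upper bound on its dimension is a Zariski open condition on $(P,R)$. We will construct a large family of one-dimensional kernels.

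Spaces of this kind arise in bipartite rigidity (Kalai et al., 2016) and in erasure decoding. The next lemma is a real analogue of the theorem of Pfister et al. (2026) that duals of random tensor codes achieve erasure capacity. We give a direct proof of the form we need.

**Lemma 4.** *Let $0<\alpha<1-\sqrt\delta$, $a=\lfloor\alpha n\rfloor$ and $n_1,n_2\sim n$. Let $H$ contain each cell of an $n_1\times n_2$ array independently with probability $\delta$. With probability $1-O(e^{-cn})$, we have $K_H(P,R)=0$ for generic $P,R$ with $a$ columns.*

*Proof.* Fix a small $\varepsilon>0$. It suffices to find $A$ and $B$, each with at most $(\sqrt\delta+4\varepsilon)n$ columns, such that $Z\mapsto A^tZB$ is injective on $\mathbb R^H$. We can then take $P$ and $R$ with $A^tP=0$ and $B^tR=0$.

Choose a constant integer $w>1/\varepsilon$ so large that $u=\lceil\sqrt\delta w\rceil$ satisfies $\Pr\{\mathrm{Bin}(w,\delta)>u\}<\varepsilon^2/16$. After adding fewer than $w$ random columns, split the columns into groups of $w$. Call the segment of a row in a group *heavy* if it has more than $u$ cells of $H$, and *light* otherwise. With probability $1-O(e^{-cn})$, the union $H'$ of the heavy segments has at most $\Delta=\varepsilon^2n/10$ cells in each row and column. Let $B_1$ be block diagonal, with one $w\times u$ block per group, any $u$ rows of which are independent.

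Fix a group. Assign to each light row a uniformly random $u$-set $T$ of the group's columns containing that row's cells. By symmetry, a row is assigned $T$ and has a given cell $j\in T$ with probability at most $\delta w/\{u\binom wu\}\le\sqrt\delta/\binom wu$. With probability $1-O(e^{-cn})$, each pair $(T,j)$ thus occurs in at most $\lfloor(\sqrt\delta+\varepsilon)n/\binom wu\rfloor$ rows. Give the rows assigned to $T$ vectors in general position in their own coordinate space of this dimension, and give each heavy row its own coordinate.

These vectors are the rows of a matrix $A_1$ with at most $(\sqrt\delta+2\varepsilon)n$ columns. For $Z\in\mathbb R^H$ supported on the group, $A_1^tZB_1=0$ implies $ZB_1=0$. This property is Zariski open in $A_1$, so one generic $A_1$ serves all groups. Then $A_1^tZB_1=0$ forces $Z$ to vanish on light segments, so that $Z\in\mathbb R^{H'}$.

Finally take $A_2$ and $B_2$ with $e=\lceil\varepsilon n\rceil$ columns. A matrix of rank $\rho\ge1$ is determined by suitable $\rho$ rows and $\rho$ columns, so those in $\mathbb R^{H'}$ have dimension at most $2\Delta\rho$. Fix such a $Z$ and stratify by $i=\mathrm{rank}(ZB_2)$. The pairs with $A_2^tZB_2=0$ have codimension at least
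$$\min_i\{(\rho-i)(e-i)+ie\}\ge\min(\rho e/2,\,e^2/4)>2\Delta\rho .$$
So a generic pair annihilates no such $Z$. Take $A=[A_1,A_2]$ and $B=[B_1,B_2]$. ∎

For the next lemma, let $P$ and $E$ be $n\times a$ matrices. Assume that every set of at most $a$ rows of $P$, and every set of at most $2a$ rows of $[P,E]$, is independent. A row set $T$ *detects* an $n\times a$ matrix $X$ if there are vectors $x,z$ such that $P_Tx+E_Tz=0$ and $X_Tz$ is outside the column space of $P_T$.

**Lemma 5.** *Suppose $X$ is not of the form $\lambda E+PC$ with $\lambda$ scalar. Then every $T_0$ with $a<|T_0|<2a$ differs in at most two elements from a set that detects $X$.*

*Proof.* Let $\mathcal N_T=\{v\in\mathbb R^T:v^tP=0\}$. A set $T$ fails to detect $X$ exactly when $X^t\mathcal N_T\subset E^t\mathcal N_T$. Suppose this holds for all sets within distance two of $T_0$, and let $T=T_0\cup\{i\}$.

The map $E^t$ is injective on $\mathcal N_T$, so $X^t=E^t\theta$ on $\mathcal N_T$ for a unique endomorphism $\theta$. It preserves each $\mathcal N_{T\setminus\{i'\}}$, and hence each line $\mathcal N_{T'}$ with $T'\subset T$ and $|T'|=a+1$. A subset of size $a+2$ gives a plane containing at least three of these lines, so $\theta$ is scalar on that plane. All the lines therefore have the same eigenvalue $\lambda$, and they span $\mathcal N_T$.

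Since $\mathcal N_{T_0}\ne0$, the value $\lambda$ does not depend on $i$. The spaces $\mathcal N_{T_0\cup\{i\}}$ span $\ker P^t$, so $X-\lambda E=PC$ for some $C$, a contradiction. ∎

*The construction.* Fix $\alpha$ with $(1-\delta)/2<\alpha<1-\sqrt\delta$, taking $\alpha>1/2$ if $\delta<1/4$. Put $n=\lfloor m^{1/10}\rfloor$ and $a=\lfloor\alpha n\rfloor$. Split $\{1,\dots,m-1\}$ into sets $I_1,\dots,I_g$ of size $n$ or $n+1$. Let $I_\nu^+=I_\nu\cup\{m\}$, and choose $J_\nu\subset I_\nu$ of size $n-\lfloor\sqrt n\rfloor$. Call the columns outside $\bigcup J_\nu$ *spare*. With high probability:

1. Every column has $(1-\delta+o(1))n$ undefined cells in each $I_\nu$, and every row has that many in each $J_\nu$. In particular, these counts lie strictly between $a$ and $2a-1$.
2. No $M\cap(I_\nu^+\times J_\nu)$ contains a nonempty rectangle whose side lengths sum to $2a+1$.
3. The conclusion of Lemma 4 holds on each $I_\nu\times J_{\nu'}$ with $\nu\ne\nu'$.
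4. Row $m$ is observed in order $m/\sqrt n$ spare columns, and undefined in order $m/\sqrt n$ of them.

Properties 1 and 4 follow from Hoeffding's inequality. For property 2, note that property 1 forces both sides of such a rectangle to exceed $\varepsilon n$ for a fixed $\varepsilon>0$. This has probability at most $4^{n+2}(1-\delta)^{\varepsilon^2n^2-n}$ for each $\nu$.

Let $k=2ag$. We choose vectors $\xi_i,\eta_j\in\mathbb R^k=\bigoplus_\nu(\mathbb R^a\oplus\mathbb R^a)$ with $\langle\xi_i,\eta_j\rangle=0$ for $(i,j)\in M$. Separating the first and second halves of the summands, we write them as the rows of $[P,E]$ and $[F,R]$. Then $W=PF^t+ER^t$ lies in $K_G(P,R)$.

*Step 1: blocks.* Lovász et al. (1989) proved that the nodes of a $(v-d)$-connected graph on $v$ nodes can be given vectors in $\mathbb R^d$, any $d$ of them independent, such that nonadjacent nodes have orthogonal vectors. Apply this with $d=2a$ to the graph on the disjoint union of $I_\nu^+$ and $J_\nu$ whose nonadjacent pairs are the undefined cells. Property 2 is the required connectivity. We obtain $[P_\nu,E_\nu]$ for the rows $I_\nu$, a vector $\zeta_\nu$ for row $m$, and $[F_\nu,R_\nu]$ for the columns $J_\nu$.

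Each vector is required to be orthogonal to an independent set. So any small change in the row vectors can be compensated by a small change in the column vectors, and conversely. The projections from the set of these configurations to the row vectors and to the column vectors are thus open maps, and preimages of dense open sets are dense and open. We may therefore also require that any $a$ rows of $P_\nu$ are independent, that the same holds for $R_\nu$, and that $(P_\nu,R_{\nu'})$ has zero kernel on $G\cap(I_\nu\times J_{\nu'})$ for all $\nu\ne\nu'$.

Place the vectors of block $\nu$ in summand $\nu$, and set $\xi_m=(\zeta_1,\dots,\zeta_g)$. These choices do not depend on the spare columns.

*Step 2: test columns.* Fix $\nu$. We reveal the sets $T_j=M_j\cap I_\nu$ one at a time for the spare columns $j\notin I_\nu$ with $(m,j)\in G$. For each we choose the $\nu$-th component $(x_j,z_j)$ of $\eta_j$. Let $\mathcal X$ be the space of matrices $X$ such that, for each column treated so far, $X_{T_j}z_j$ is in the column space of $(P_\nu)_{T_j}$. It contains all matrices $\lambda E_\nu+P_\nu C$.

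If $\mathcal X$ contains any other matrix $X$, fix one before revealing the next $T_j$. Changing two elements of a set changes its probability by a bounded factor, and each set has $O(n^2)$ such neighbours. By Lemma 5, $T_j$ therefore detects $X$ with probability at least $c/n^2$. When it does, use the detecting pair as $(x_j,z_j)$, which lowers $\dim\mathcal X$. Otherwise use zero. We need $O(n^2)$ successes and have more than $n^6$ trials. So with high probability we end with $\mathcal X=\{\lambda E_\nu+P_\nu C\}$ for every $\nu$.

*Step 3: linking columns.* For each $\nu\ge2$, take a new spare column $j$ with $(m,j)\in M$. Choose components $1$ and $\nu$ of $\eta_j$ to be orthogonal to the vectors of $M_j\cap I_1$ and $M_j\cap I_\nu$, and to have inner products $1$ and $-1$ with $\zeta_1$ and $\zeta_\nu$ respectively. General position makes this possible. Set all unspecified components of the spare $\eta_j$ to zero. Now $\langle\xi_i,\eta_j\rangle=0$ throughout $M$.

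*Step 4: the kernel.* Let $Z=P\tilde F^t+\tilde ER^t\in\mathbb R^G$, and let $\tilde E_{\nu\nu'}$ be the block of $\tilde E$ with rows $I_\nu$ and summand $\nu'$. Replacing $(\tilde E,\tilde F)$ by $(\tilde E-PC,\tilde F+RC^t)$ does not change $Z$.

By Step 1, $Z$ vanishes on $I_\nu\times J_{\nu'}$ for $\nu\ne\nu'$. As $R_{\nu'}$ has full column rank, the columns of $\tilde E_{\nu\nu'}$ lie in the column space of $P_\nu$, and we may assume $\tilde E_{\nu\nu'}=0$. The zeros of $Z$ in the test columns then put $\tilde E_{\nu\nu}$ in $\mathcal X$, so we may assume $\tilde E_{\nu\nu}=\lambda_\nu E_\nu$. Every column has more than $a$ undefined cells in $I_\nu$. This forces the $\nu$-th component of $\tilde F$ to be $\lambda_\nu$ times that of $F$.

Writing $\eta_{j,\nu}$ for the components of $\eta_j$, we conclude that for some fixed vector $e$,
$$Z_{mj}=\textstyle\sum_\nu\lambda_\nu\langle\zeta_\nu,\eta_{j,\nu}\rangle+(Re)_j .$$
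The undefined cells of row $m$ in the sets $J_\nu$ give $e=0$. The linking columns then give $\lambda_\nu=\lambda_1$ for all $\nu$. Hence $Z=\lambda_1W$, and $\dim K_G(P,R)\le1$.

*Conclusion for $\delta<1/4$.* Here $2a\ge n+2$, so $[P,E]$ has independent rows. Keeping it fixed, we can extend $[F,R]$ to an affine function of $W\in\mathbb R^G$ with $W=PF^t+ER^t$. The conditions that $R$ has full column rank and that $\dim K_G(P,R)\le1$ are Zariski open and hold at one point. So almost every $W$ spans the kernel of some $Q$. The line orthogonal to $N-1$ replicates has an absolutely continuous distribution, and Lemma 1(b) gives almost sure unboundedness.

*Conclusion for $\delta\ge1/4$.* Here $2a\le|J_\nu|$, so $[P,E]$ and $[F,R]$ have rank $k$. For each $j$, the vectors $\xi_i$ with $i\in M_j$ are independent. The nearby solutions of the orthogonality equations thus form a manifold of dimension $2mk-|M|$. On it, $W$ spans $K_G(P,R)$ and determines the factors up to $GL_k$. The resulting matrices $W$ therefore contain a manifold $\mathcal W$ of dimension
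$$D=2mk-|M|-k^2=N-(m-k)^2 .$$

Let $p<D$. Choose $W_0\in\mathcal W$ and tangent vectors $Z_1,\dots,Z_p$ at $W_0$ such that $W_0,Z_1,\dots,Z_p$ are independent. Choose data with $\langle Y_i,W_0\rangle=0$ and $\langle Y_i,Z_j\rangle=1_{\{i=j\}}$. By the implicit function theorem, all nearby data are orthogonal to some member of $\mathcal W$. Lemma 1(b) gives $\tau(G)\ge D$. Let $\alpha\uparrow1-\sqrt\delta$. ∎

### A.3 Proof of Theorem 3

We use the following standard property of semialgebraic families.

**Lemma 6.** *Let $\phi(y,\varepsilon)$ be semialgebraic on $\Omega\times(0,1)$, where $\Omega$ is an open cube. For almost every $y$, $\|\nabla_y\phi\|=O(|\phi|)$ as $\varepsilon\to0$.*

*Proof.* For almost every $y$, the function is continuously differentiable near $(y,\varepsilon)$ for all small $\varepsilon$. For rational $\gamma$ put $\psi=\varepsilon^{-\gamma}\phi$. On lines parallel to the axes, $\psi$ has a uniformly bounded number of monotone pieces. So $\int_\Omega|\partial_i\psi|/(1+\psi^2)\,dy$ is bounded in $\varepsilon$. The integrand has a limit in $[0,\infty]$ as $\varepsilon\to0$, which is finite almost everywhere by Fatou's lemma.

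Take $y$ outside these countably many null sets. If $\phi(y,\varepsilon)$ is asymptotic to a nonzero multiple of some $\varepsilon^\gamma$, the claim follows. Otherwise it vanishes for small $\varepsilon$. Then $\partial_i\phi=O(\varepsilon^\gamma)$ for all $\gamma$, so $\partial_i\phi$ also vanishes for small $\varepsilon$. ∎

Suppose that $p>m^2/3+m+2$ and the likelihood is unbounded with positive probability. Then $N>p\ge4$. The data with unbounded likelihood form a semialgebraic set, which must contain a cube $\Omega$. For $y\in\Omega$ and $\varepsilon\in(0,1)$, choose semialgebraically:

- factors $\Sigma_{\rm r}=A_0A_0^t$ and $\Sigma_{\rm c}=BB^t$ with $Q\succeq S$ and $|Q|\le\varepsilon$;
- a unit eigenvector $W$ for $q_1=\sigma^2$;
- a cell $(i_0,j_0)\in G$ of largest variance.

Obtain $A$ by projecting every row of $A_0$ orthogonally to row $i_0$. Fix $y$ outside the null sets of Lemma 2(b) and of Lemma 6 for the functions differentiated below, and let $\varepsilon\to0$ along a sequence.

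*Bounds on the factors.* Since $3p>m(m+1)$, we have $q_3\ge c$ and so $|Q|\ge c(q_1q_{N-1})^2$. With $\Lambda^2=Nq_{N-1}$, this gives $\sigma\Lambda\to0$.

For $(i,j)\in G$, the product $\|A_i\|^2\|B_j\|^2$ of squared row norms is at most the conditional variance of cell $(i,j)$ given cell $(i_0,j_0)$. That variance is at most $q_Nq_{N-1}/(q_N/N)$. Hence
$$\|A_i\|\,\|B_j\|\le\Lambda\quad\text{for }(i,j)\in G.\tag{6}$$
Also $\|A^tWB\|\le\sigma$. We have $A^tZB=A_0^tZB$ on a subspace of codimension at most $m$. Intersecting it with the orthogonal complement of the first two eigenvectors of $Q$ gives a subspace $\mathcal V\subset\mathbb R^G$, of codimension at most $m+2$, with
$$\|A^tZB\|\ge c\|Z\|\quad\text{for }Z\in\mathcal V.\tag{7}$$

*Derivatives.* Let $\partial_k$ be the derivative in the direction that moves $Y_k$ along $W$, and put $Z_k=\partial_kW\in\mathbb R^G$. By Lemma 6 the $Z_k$ are bounded. Applying the same lemma to $\langle W,Y_{k'}\rangle=O(\sigma)$ gives $\langle Z_k,Y_{k'}\rangle=-1_{\{k=k'\}}+o(1)$. Consequently
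$$\|\textstyle\sum_kx_kZ_k\|\ge c\quad\text{for all unit }x\in\mathbb R^p.\tag{8}$$

Let $D_A$ and $D_B$ be the diagonal matrices of row norms of $A$ and $B$. By Lemma 6 we can write $A=D_A\bar A$, $B=D_B\bar B$, $\partial_kA=D_A\bar A_k$ and $\partial_kB=D_B\bar B_k$, with $\bar A,\bar B,\bar A_k,\bar B_k$ bounded. Put $\tilde W=D_AWD_B$. Differentiating $A^tWB=\bar A^t\tilde W\bar B=O(\sigma)$ gives
$$A^tZ_kB=-\bar A_k^t\tilde W\bar B-\bar A^t\tilde W\bar B_k+O(\sigma).\tag{9}$$

*Dimension count.* Put $\theta=(\sigma/\Lambda)^{1/2}$, so that $\sigma/\theta$ and $\theta\Lambda$ tend to zero. Let $U$ ($m\times r$) and $V$ ($m\times s$) contain the right singular vectors of $\bar A$ and $\bar B$ with singular values at least $\theta$.

The projection of $\tilde W\bar B$ on the corresponding $r$ left singular vectors of $\bar A$ is $O(\sigma/\theta)$. So $\tilde W\bar BV=F+o(1)$ with $\mathrm{rank}\,F\le m-r$. Likewise $U^t\bar A^t\tilde W=F'+o(1)$ with $\mathrm{rank}\,F'\le m-s$. By (9), every $U^tA^tZ_kBV$ is within $o(1)$ of the linear space
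$$\mathcal L=\{XF+F'X':X\in\mathbb R^{r\times m},\ X'\in\mathbb R^{m\times s}\}.$$
This space is orthogonal to $\ker F'^t\otimes\ker F$, and both kernels have dimension at least $r+s-m$. Therefore
$$\dim\mathcal L\le rs-(r+s-m)_+^2\le m^2/3 .$$

Since $p>\dim\mathcal L+m+2$, there is a unit $x$ such that $Z=\sum_kx_kZ_k$ lies in $\mathcal V$ and $U^tA^tZBV$ is orthogonal to $\mathcal L$. The latter matrix is then $o(1)$. By (6), $\|D_AZD_B\|=O(\Lambda)$, so the discarded singular directions contribute $O(\theta\Lambda)=o(1)$ to $A^tZB$. Thus $A^tZB\to0$, contradicting (7) and (8). ∎
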